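# Recovery of the driving Lévy process of a multivariate CARMA process with more noise components than observed components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional CARMA$(p,q)$ process with known coefficients and an $m$-dimensional driving Lévy process, without the restriction $m\le d$ that linear inversion requires. We assume that the moving average polynomial annihilates no fixed direction of the noise. If the noise has no Gaussian part, then a continuous record determines both the noise and the state, even when $d=1$. We also characterize the subspaces in which a Gaussian part can be allowed.

For observations with mesh $h$ and pure-jump noise whose Lévy measure has tails $O(u^{-\alpha})$, $0<\alpha<2$, we construct a nonlinear estimator that recovers the increments up to a deterministic constant. For generic coefficients with $d<m\le d(q+1)$, it resolves the noise on all time scales of larger order than
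$$h^{\kappa},\qquad \kappa=\Big(\frac{2-\alpha}{2+\alpha}\Big)^{\lceil m/d\rceil-1}.$$
No estimator resolves finer scales if the Lévy measure dominates an $\alpha$-stable density near the origin on some open cone. Under the same conditions on the noise we find the exact exponent for superpositions of Ornstein–Uhlenbeck processes and, if $\alpha\ge 2/3$, for every model with $d=1$.

## 1. Introduction

A multivariate continuous-time autoregressive moving average (MCARMA) process [16] is an $\mathbb R^d$-valued solution of the formal equation
$$P(\mathrm D)Y(t)=Q(\mathrm D)\,\mathrm DL(t),\qquad \mathrm D=\mathrm d/\mathrm dt. \tag{1.1}$$
Here $L$ is an $\mathbb R^m$-valued Lévy process, $P$ is a monic $d\times d$ matrix polynomial of degree $p$, and $Q(z)=Q_0+\dots+Q_qz^q$ is a $d\times m$ matrix polynomial with $q<p$. To choose or fit a model for $L$, one would like to compute its increments from observations of $Y$.

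Brockwell, Davis and Yang [8] proposed such a reconstruction in the univariate case. Brockwell and Schlemm [9] developed it for multivariate processes and showed that the reconstructed increments can replace the true ones in generalized method of moments (GMM) estimation. Ferrazzano and Fuchs [11] recovered univariate noise from the linear innovations of the sampled process. These procedures all invert a linear filter. Accordingly, Assumption 2 of [9] requires $m\le d$, a leading moving average coefficient of rank $m$, and a minimum-phase condition.

The condition $m\le d$ excludes some of the best known Lévy-driven models. Superpositions of Ornstein–Uhlenbeck processes, used for volatility [3] and electricity prices [6], have several sources of noise and one observed component. When $m>d$, there is an infinite-dimensional space of smooth inputs that produce no output, so the filter has no inverse.

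In this paper we show that the noise can nevertheless be recovered, and we determine how fine a reconstruction is possible. The mechanism is visible in the model
$$Y=X^1+\dots+X^m,\qquad \mathrm dX^j=-\lambda_jX^j\,\mathrm dt+\mathrm dL^j, \tag{1.2}$$
with distinct $\lambda_j$. If $L$ has no Gaussian part, the jumps of $Y$ determine $\sum_jL^j$. Subtracting this process and differentiating gives $\sum_j\lambda_jX^j$, and repeating the operation gives every factor.

On a grid, each repetition has a price. Suppose that the increments of $L$ over a time $\delta$ have size $\delta^{1/\alpha}$. Difference quotients at mesh $\delta$ then measure the drift with errors of size $\delta^{1/\alpha-1}$. A robust average over a window of length $\rho$ reduces the error to $\delta^{1/\alpha-1}(\delta/\rho)^{1/2}$, while the drift itself moves by $\rho^{1/\alpha}$. The two quantities agree when
$$\rho=\delta^{\theta},\qquad \theta=\frac{2-\alpha}{2+\alpha}.$$
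This suggests that successive hidden layers of the noise are seen at the meshes $h,h^{\theta},h^{\theta^2},\dots$

Our main results, Theorems 5.5 and 6.1, make this precise. Theorem 5.5 gives an estimator that requires only the absence of a Gaussian part and an upper bound on the tails of the Lévy measure. It does not use the law of $L$ or a minimum-phase condition. It recovers the increments up to a deterministic constant, which is unavoidable when the law is unknown. Theorem 6.1 gives a lower bound for all estimators, including those that know the law of $L$, provided that the Lévy measure dominates a stable density near the origin on a cone. The two bounds give the same critical time scale for:

- generic coefficients with $d<m\le d(q+1)$, for every $\alpha\in(0,2)$;
- observable, partially observed Ornstein–Uhlenbeck processes with noise of full dimension, for every $\alpha\in(0,2)$;
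- all models with $d=1<m$ in which $Q$ annihilates no fixed direction, for $\alpha\ge2/3$.

In model (1.2) with $m\ge2$, under both conditions on the Lévy measure, the optimal error for the factors is of exact order $h^{\theta^{m-1}/\alpha}$.

It is known that a parametric drift can be estimated on a bounded time interval under stable noise [1], and robust drift estimators for Lévy-driven equations are studied in [15, 17]. We use this effect repeatedly, for drifts that are themselves unobserved jump processes. Related but different problems are the separation of the Brownian and jump parts of a directly observed Lévy process [12], best linear filtering under Lévy noise [2], and estimation of the Lévy measure of a moving average at a fixed mesh [5]. To our knowledge, optimal rates for recovering the noise when $m>d$ have not been obtained before.

As in [9], the coefficients are taken to be known. We do not claim optimality for singular Lévy measures, such as those of processes with independent components.

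### 1.1. Outline of the paper

Section 2 contains two maximal inequalities. Section 3 introduces the indices of the model that determine the rate. Section 4 treats continuous records. The estimator for discrete observations is constructed in Section 5, and the lower bound is proved in Section 6. Section 7 applies the result to GMM estimation. Two auxiliary lemmas are proved in the appendix.

### 1.2. Notation

Throughout, $0<\alpha<2$ and
$$\gamma=\frac1\alpha-\frac12,\qquad \theta=\frac{\gamma}{\gamma+1}=\frac{2-\alpha}{2+\alpha}.$$
We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on the coefficients of the model and on the quantities named in the assumptions in force. We write $a\asymp b$ if $a\lesssim b\lesssim a$. For a random vector $\xi$,
$$\xi=O_\alpha(\varepsilon)\quad\text{means}\quad \mathbb P(|\xi|>u\varepsilon)\lesssim u^{-\alpha}\ \text{ for all }u>0 .$$
Clearly $O_\alpha(\varepsilon)+O_\alpha(\varepsilon')=O_\alpha(\varepsilon+\varepsilon')$. The letter $J$ denotes an integer with $J\lesssim1$, which may change from line to line. The identity matrix is $\mathbf 1$, and $(\mathcal If)(s)=\int_0^sf(u)\,\mathrm du$. Finally, $\Delta L(t,\tau)=L(t+\tau)-L(t)$.

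## 2. Tail bounds for Lévy processes and dependent sums

Let $\nu$ be the Lévy measure of $L$; see [18] for background. The upper bounds use the following condition.

**Assumption 1.** The process $L$ has no Gaussian part, and $\nu(|x|>u)\le Ku^{-\alpha}$ for all $u>0$.

This holds for $\alpha$-stable processes and their tempered versions. It also holds for every pure-jump process with $\int|x|^\alpha\nu(\mathrm dx)<\infty$. No symmetry or independence of components is required, and the drift is arbitrary.

**Lemma 2.1.** *Under Assumption 1, for each $0<\rho\le1$ there is $a_\rho\in\mathbb R^m$ such that*
$$\sup_{s\le\rho}|L(s)-a_\rho s|=O_\alpha(\rho^{1/\alpha}).$$
*If $\varphi$ is a fixed smooth matrix function with $\varphi(s)=O(s^l)$ at zero, $l\in\mathbb N_0$, then*
$$\sup_{s\le\rho}\Big|\int_0^s\varphi(s-u)\,\mathrm dL(u)-(\mathcal I\varphi)(s)a_\rho\Big|=O_\alpha(\rho^{l+1/\alpha}).$$

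*Proof.* Assumption 1 gives $\int_{|x|\le u}|x|^2\nu(\mathrm dx)\lesssim u^{2-\alpha}$. Put $w=\rho^{1/\alpha}$ and write $L(s)=a_\rho s+L'(s)+L''(s)$, where $L'$ is the compensated sum of the jumps of norm at most $w$ and $L''$ is the sum of the other jumps. It suffices to consider levels $u\ge w$.

Doob's inequality gives
$$\mathbb P\Big(\sup_{s\le\rho}|L'(s)|>u\Big)\lesssim\rho w^{2-\alpha}u^{-2}\le(w/u)^\alpha .$$
A jump of norm greater than $u$ occurs in $[0,\rho]$ with probability at most $K(w/u)^\alpha$. Let $S$ be the sum of the norms of those jumps in $[0,\rho]$ whose norm lies in $(w,u]$. By the Cauchy–Schwarz inequality,
$$\mathbb ES^2\le\big(1+\rho\,\nu(|x|>w)\big)\,\rho\int_{|x|\le u}|x|^2\nu(\mathrm dx)\lesssim\rho u^{2-\alpha}.$$
Thus $\mathbb P(S>u)\lesssim(w/u)^\alpha$, and the first claim follows. The second follows by integration by parts, since $|\varphi(0)|+\int_0^\rho|\varphi'|\lesssim\rho^l$. ∎

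**Lemma 2.2.** *Let $(\xi_j)$ be stationary and $J$-dependent, with $\xi_0=O_\alpha(\varepsilon)$. Then $\max_{j<N}|\xi_j|=O_\alpha(N^{1/\alpha}\varepsilon)$. Moreover, there is a constant $\mu$ with $|\mu|\le N^{1/\alpha}\varepsilon$ and*
$$\max_{k\le N}\Big|\sum_{0\le j<k}(\xi_j-\mu)\Big|=O_\alpha(N^{1/\alpha}\varepsilon).$$

*Proof.* The first claim is a union bound. For the second, take $\varepsilon=1$, $w=N^{1/\alpha}$ and $\mu=\mathbb E[\xi_0;|\xi_0|\le w]$. Splitting the indices into residue classes modulo $J+1$ reduces the claim to independent variables.

Let $u\ge w$. By Kolmogorov's inequality, the centred partial sums of the variables truncated at $w$ exceed $u$ with probability $\lesssim(w/u)^2$. Some $|\xi_j|$ exceeds $u$ with probability $\lesssim(w/u)^\alpha$. The sum $S$ of those $|\xi_j|$ that lie in $(w,u]$ satisfies
$$\mathbb ES^2\le\big(1+N\mathbb P(|\xi_0|>w)\big)\,N\,\mathbb E[|\xi_0|^2;|\xi_0|\le u]\lesssim Nu^{2-\alpha}.$$
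Markov's inequality completes the proof. ∎

## 3. Structure indices of multivariate CARMA processes

We work with a state space model
$$\mathrm dX(t)=AX(t)\,\mathrm dt+B\,\mathrm dL(t),\qquad Y(t)=CX(t),\qquad t\ge0, \tag{3.1}$$
where $X(t)\in\mathbb R^n$ and $X(0)$ is independent of $(L(t))_{t\ge0}$. Its solution satisfies
$$X(t+s)=e^{As}X(t)+\int_0^se^{A(s-u)}B\,\mathrm dL(t+u). \tag{3.2}$$
The transfer function is $H(z)=C(z\mathbf 1-A)^{-1}B$. The causal stationary solution is included whenever it exists, but stationarity is not needed.

Let $\mathcal O_k$ be the matrix with block rows $C,CA,\dots,CA^k$, and put $\mathcal O_{-1}=0$.

**Assumption 2.** The pair $(A,C)$ is observable, that is, $\operatorname{rank}\mathcal O_{n-1}=n$. The matrix $B$ has rank $m$.

The standard representation of (1.1) in [16] is observable and has $H=P^{-1}Q$. For this representation, Assumption 2 says only that $Q(z)v\not\equiv0$ for every $v\ne0$. Noise in a direction $v$ with $Q(z)v\equiv0$ has no effect on $Y$.

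Under Assumption 2, the rank of $\mathcal O_kB$ grows from $0$ to $m$ as $k$ runs from $-1$ to $n-1$. Let $k_1<\dots<k_r$ be the values of $k$ for which it exceeds the rank of $\mathcal O_{k-1}B$. Define
$$g_i=k_i-k_{i-1}\quad(2\le i\le r),\qquad U_i=\ker(\mathcal O_{k_i-1}B)\quad(1\le i\le r).$$
Then $\mathbb R^m=U_1\supsetneq\dots\supsetneq U_r\ne\{0\}$. Since $H(z)=\sum_{k\ge0}CA^kBz^{-k-1}$ near infinity, $U_i$ consists of those $v$ for which $H(z)v=O(z^{-k_i-1})$. In terms of (1.1), the numbers $p-1-k_i$ are the distinct degrees of the polynomials $Q(z)v$, $v\neq0$. The models treated in [9] have $r=1$.

The *resolution exponent* of the model is
$$\kappa=\prod_{i=2}^r\frac{\gamma}{\gamma+g_i}. \tag{3.3}$$
To attain it we use the condition
$$(g_i-2)\gamma\le g_i,\qquad 2\le i\le r. \tag{3.4}$$
This holds for every model if $\alpha\ge2/3$, and for every $\alpha$ if all $g_i\le2$. For the lower bound we need each layer of the noise to be able to imitate the next one.

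**Definition 3.1.** The model is *regular* if, for $2\le i\le r$, there are linear maps $G_i(z):U_i\to U_{i-1}$, rational in $z$, such that $G_i(z)=O(z^{-g_i})$ at infinity and
$$H(z)G_i(z)v=H(z)v,\qquad v\in U_i .$$

**Lemma 3.2.** *Under Assumption 2, the model is regular in each of the following cases.*

1. *$d=1$.*
2. *The model is given by (1.1), $m\le d(q+1)$, and for each $j\le q$ the matrix with block rows $Q_q,\dots,Q_{q-j}$ has maximal rank. In this case all $g_i$ equal one and $r=\lceil m/d\rceil$.*
3. *$B$ is invertible. In this case $k_i=i-1$ and $\operatorname{rank}\mathcal O_{k_r}=n$.*

The rank conditions in case 2 hold outside a proper algebraic set of coefficients. This is what we mean by *generic*.

*Proof.* In case 2, $U_i=\{v:\deg Q(z)v\le q-i+1\}$ has codimension $(i-1)d$ for $i\le\lceil m/d\rceil$. This gives the stated values of $g_i$ and $r$.

In cases 1 and 2, for $2\le i\le r$, the restriction of $CA^{k_{i-1}}B$ to $U_{i-1}$ has kernel $U_i$, which has codimension $d$ in $U_{i-1}$. The restriction therefore has a right inverse $E:\mathbb R^d\to U_{i-1}$. Then $H(z)E=z^{-k_{i-1}-1}(\mathbf 1+O(1/z))$, and $G_i=E(HE)^{-1}H$ has the required properties.

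In case 3, the spaces $\ker\mathcal O_k$ decrease strictly until they stabilize, and by observability they stabilize at $\{0\}$. Hence $k_i=i-1$ and $\mathcal O_{k_r}$ has rank $n$. The map $G_i(z)=z^{-1}B^{-1}AB$ sends $U_i$ into $U_{i-1}$. Also $H(z)(v-G_i(z)v)=z^{-1}CBv=0$ for $v\in U_i$, $i\ge2$. ∎

## 4. Recovery from a continuous record

For a subspace $\mathcal G\subset\mathbb R^m$, let $V(\mathcal G)$ be the largest subspace $V\subset\ker C$ such that $AV\subset V+B\mathcal G$. It exists because sums of such subspaces have the same property. This is the maximal controlled invariant subspace of geometric control theory [4].

The proof below follows the pattern of system inversion by repeated differentiation [19]. The additional step is that a pure-jump term can be identified and removed before each differentiation.

**Theorem 4.1.** *Let Assumption 2 hold, let $T>0$, and let $\mathcal G$ be a subspace of $\mathbb R^m$. The following are equivalent.*

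1. *$V(\mathcal G)\cap\operatorname{ran}B=\{0\}$.*
2. *For every Lévy process whose Gaussian covariance matrix has range $\mathcal G$, the variables $L(t)$ and $X(t)$, $t\le T$, are measurable with respect to the completion of $\sigma(X(0),Y(s):s\le T)$.*

*If $V(\mathcal G)=\{0\}$, then $X(0)$ can be omitted from the $\sigma$-algebra. In particular, this is so whenever $L$ has no Gaussian part.*

*Proof.* Let $\mathscr Y$ be the completion of $\sigma(Y(s):s\le T)$. Let $\mathcal R$ be the space of row vectors $c$ such that $cX(t)$ is $\mathscr Y$-measurable for all $t\le T$. It contains the rows of $C$.

Suppose that $c\in\mathcal R$ and $cB\mathcal G=\{0\}$. Then $cBL$ has no Gaussian part and has the same jumps as $cX$. By the Lévy–Itô decomposition it is $\mathscr Y$-measurable on $[0,T]$. Hence so is
$$\int_0^tcAX(s)\,\mathrm ds=cX(t)-cX(0)-cBL(t).$$
Taking right derivatives, and using that there is almost surely no jump at $T$, we find $cA\in\mathcal R$.

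Let $V\subset\ker C$ be the annihilator of $\mathcal R$. We have shown that every $c$ that annihilates $V+B\mathcal G$ also annihilates $AV$. Therefore $V\subset V(\mathcal G)$. If $V(\mathcal G)=\{0\}$, then $X$ is $\mathscr Y$-measurable, and so is $L$ because $B$ is injective. Observability gives $V(\{0\})=\{0\}$. This proves the last two assertions.

If statement 1 holds, then $V\cap\operatorname{ran}B=\{0\}$, so there is a matrix $F$ with rows in $\mathcal R$ and $FB=\mathbf 1$. Put $\bar A=(\mathbf 1-BF)A$ and $\bar X=X-BFX$. Then
$$\bar X(t)=e^{\bar At}\bar X(0)+\int_0^te^{\bar A(t-u)}\bar AB\,FX(u)\,\mathrm du. \tag{4.1}$$
Thus $X(0)$ and $FX$ determine $X$, and hence $L$.

Conversely, suppose that $0\neq Bv\in V(\mathcal G)$. Choose a linear map $\Phi:\mathbb R^n\to\mathcal G$ such that $A+B\Phi$ leaves $V(\mathcal G)$ invariant. Let $L=W+v\Pi$, where $W$ is a Brownian motion whose covariance has range $\mathcal G$ and $\Pi$ is an independent Poisson process. The process
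$$y(t)=\int_0^te^{(A+B\Phi)(t-s)}Bv\,\mathrm d\Pi(s)$$
stays in $\ker C$. So $Y=C(X-y)$, and $X-y$ solves (3.1) with driving process $W-\mathcal I(\Phi y)$. By the Cameron–Martin theorem, the law of this driving process on $[0,T]$, given $\Pi$, is equivalent to the law of $W$. The conditional laws of $(X(0),(Y(s))_{s\le T})$ given $\Pi(T)=0$ and given $\Pi(T)>0$ are therefore equivalent. Hence the observations do not determine whether $L$ has jumped, and statement 2 fails. ∎

## 5. Approximate recovery from discrete observations

We now observe $Y(0),Y(h),Y(2h),\dots$ Throughout this section Assumptions 1 and 2 hold, and $h$ is sufficiently small.

Since $\mathcal O_{k_r}B$ has rank $m$, we can fix a matrix $F$ with rows in the row space of $\mathcal O_{k_r}$ and $FB=\mathbf 1$. With $\bar A=(\mathbf 1-BF)A$ and $\bar X=X-BFX$, identity (4.1) holds again. Let $\mathcal E$ be the space of real solutions of
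$$\chi(\mathrm D)f=0,\qquad \chi(z)=z^n\det(z\mathbf 1-A)\det(z\mathbf 1-\bar A).$$
It has dimension $M=3n$. It contains the polynomials of degree less than $n$, and the entries of $\mathcal I^le^{A\,\cdot}$ and $\mathcal I^le^{\bar A\,\cdot}$ for $l\le n$. Vector-valued functions are treated coordinatewise.

Put $\|f\|_\rho=\max_{l<M}\rho^l\sup_{|s|\le\rho}|f^{(l)}(s)|$. By Lemma A.1 there is $\rho_0\in(0,1]$ such that
$$\|f\|_\rho\lesssim\max_{j\le M}|f(s_j)|,\qquad f\in\mathcal E, \tag{5.1}$$
whenever $\rho\le\rho_0$ and $s_1,\dots,s_M\in[0,\rho]$ have mutual distances at least $\rho/(2M)$. In particular, interpolation in $\mathcal E$ at such points has a unique solution.

All our operations will be exact on $\mathcal E$. As a result, their errors will depend only on nearby increments of $L$, and not on the state.

**Definition 5.1.** Let $\delta\in h\mathbb N$, and let $Z=RX$ for a fixed matrix $R$. A family $\widehat Z(t)$, $t\in h\mathbb N_0$, is a *$\delta$-local estimator* of $Z$ if:

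- $\widehat Z(t)$ is a measurable function of the observations in $[t,t+J\delta]$;
- $\widehat Z(t)-Z(t)$ is a measurable function of $(L(t+s)-L(t))_{0\le s\le J\delta}$;
- neither function depends on $t$ or on the law of $L$.

It has *accuracy* $\varepsilon$ if $\widehat Z(t)-Z(t)=b+O_\alpha(\varepsilon)$ for a deterministic vector $b$, which may depend on $h$ and on the law of $L$.

The errors of a $\delta$-local estimator at times $0,\delta,2\delta,\dots$ form a stationary, $J$-dependent sequence.

### 5.1. Approximation of derivatives and integrals

Let $\widehat Z$ be $\delta$-local, with $M\delta\le\rho_0$. Define $f_t\in\mathcal E$ by $f_t(j\delta)=\widehat Z(t+j\delta)$ for $0\le j<M$, and put
$$\nabla\widehat Z(t)=f_t'(0),\qquad \widetilde Z(j\delta+s)=f_{j\delta}(s)\quad(j\in\mathbb N_0,\ 0\le s<\delta).$$

**Lemma 5.2.** *Let $\widehat Z$ be a $\delta$-local estimator of $Z=RX$ with accuracy $\delta^{1/\alpha}$.*

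1. *$\nabla\widehat Z$ is a $\delta$-local estimator of $RAX$ with accuracy $\delta^{1/\alpha-1}$.*
2. *For $\rho=N\delta\le1$ there is a deterministic $b'$ such that, for each fixed smooth matrix function $\varphi$,*
$$\sup_{s\le\rho}\Big|\int_0^s\varphi(s-u)\big(\widetilde Z(u)-Z(u)-b'\big)\,\mathrm du\Big|=O_\alpha(\delta\rho^{1/\alpha}).$$

*Proof.* Interpolation is linear and reproduces $s\mapsto Re^{As}X(t)$. By (3.2), the difference $f_t-Re^{A\,\cdot}X(t)$ is therefore a fixed function of the increments of $L$ on $[t,t+(J+M)\delta]$. This gives locality.

Put $\beta=R(\mathcal Ie^{A\,\cdot})Ba_{M\delta}\in\mathcal E$. By Lemma 2.1,
$$\sup_{s\le M\delta}|Z(t+s)-Re^{As}X(t)-\beta(s)|=O_\alpha(\delta^{1/\alpha}).$$
Together with the accuracy of $\widehat Z$ and (5.1), this gives
$$\|f_t-Re^{A\,\cdot}X(t)-\beta-b\|_{M\delta}=O_\alpha(\delta^{1/\alpha}).$$
Evaluating the derivative at zero proves part 1.

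The two displays also show that
$$e_j:=\sup_{0\le s<\delta}|(\widetilde Z-Z)(j\delta+s)-b|=O_\alpha(\delta^{1/\alpha}).$$
The averages $\xi_j$ of $\widetilde Z-Z-b$ over $[j\delta,(j+1)\delta)$ are stationary and $J$-dependent. Apply Lemma 2.2 to them and set $b'=b+\mu$. An incomplete last block contributes at most $\delta(\max_{j<N}e_j+|\mu|)$ to the integral. This proves part 2 for $\varphi=\mathbf 1$, and integration by parts gives the general case. ∎

### 5.2. Robust smoothing

The next lemma contains the only nonlinear operation in the estimator. We fit a function by making a robust location of the residuals vanish on each of several groups of observations. This idea goes back to Brown and Mood [10]. The location we use is an M-estimator in the sense of Huber [13]. A function $f\in\mathcal E$ is identified with the sequence $(f(j\delta))_j$.

**Lemma 5.3.** *Let $N\ge4M$ and $\rho=N\delta\le\rho_0$. There is a continuous map $\mathcal S$ from sequences $w=(w_j)_{0\le j\le N}$ to $\mathcal E$, depending only on $\chi,\alpha,\delta$ and $N$, with the following properties.*

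1. *$\mathcal S(w+f)=\mathcal Sw+f$ for $f\in\mathcal E$, and $\mathcal S(-w)=-\mathcal Sw$.*
2. *Suppose that $w_j=\xi_j+\zeta_j$, where $(\xi_j)$ is stationary and $J$-dependent, $\xi_0=b+O_\alpha(\delta^{1/\alpha-1})$ for a constant $b$, and $\max_j|\zeta_j|=O_\alpha(\varepsilon)$. Then, for a deterministic constant $b''$,*
$$\|\mathcal Sw-b''\|_\rho=O_\alpha(\delta^\gamma\rho^{-1/2}+\varepsilon).$$

*Proof.* We may assume that the data are scalar. For $1\le l\le M$ let
$$I_l=\Big[\frac{(2l-2)\rho}{2M},\frac{(2l-1)\rho}{2M}\Big].$$
Each $I_l$ contains at least $N/(4M)$ points $j\delta$. Let $\mathsf T_l(w)$ be the unique root $\mathsf T$ of
$$\sum_{j\delta\in I_l}\arctan\big(\delta^{1-1/\alpha}(w_j-\mathsf T)\big)=0 .$$
The functional $\mathsf T_l$ is monotone and commutes with the addition of constants. Hence $\mathsf T_l(w)-\mathsf T_l(w')$ lies between the minimum and the maximum of $w_j-w_j'$ over $j\delta\in I_l$.

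For $f_1,f_2\in\mathcal E$, the intermediate value theorem now gives points $s_l\in I_l$ with $\mathsf T_l(w-f_1)-\mathsf T_l(w-f_2)=(f_2-f_1)(s_l)$. By (5.1),
$$\|f_1-f_2\|_\rho\lesssim\max_l|\mathsf T_l(w-f_1)-\mathsf T_l(w-f_2)|. \tag{5.2}$$
The continuous map $f\mapsto(\mathsf T_l(w-f))_l$ from $\mathcal E$ to $\mathbb R^M$ is thus injective and has closed range. Its range is open by invariance of domain, so the map is bijective. We define $\mathcal Sw$ to be its zero. Uniqueness gives part 1. Continuity follows from (5.2), which yields $\|\mathcal Sw-\mathcal Sw'\|_\rho\lesssim\max_j|w_j-w'_j|$.

For any constant $b''$, (5.2) also gives
$$\|\mathcal Sw-b''\|_\rho\lesssim\max_l|\mathsf T_l(\xi)-b''|+\max_j|\zeta_j|.$$
By Lemma A.2, we can choose $b''$ so that the first term is $O_\alpha(\delta^{1/\alpha-1}N^{-1/2})=O_\alpha(\delta^\gamma\rho^{-1/2})$. ∎

### 5.3. Approximation of the state

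Put $\delta_1=h$. For $2\le i\le r$, let $\delta_i$ be the smallest multiple of $\delta_{i-1}$ that is at least $\delta_{i-1}^{\gamma/(\gamma+g_i)}$. As $h\to0$,
$$\delta_i^{\gamma+g_i}\asymp\delta_{i-1}^\gamma,\qquad \delta_i/\delta_{i-1}\to\infty,\qquad h^\kappa\le\delta_r\lesssim h^\kappa. \tag{5.3}$$

**Proposition 5.4.** *If (3.4) holds, then for $1\le i\le r$ the process $\mathcal O_{k_i}X$ has a $\delta_i$-local estimator with accuracy $\delta_i^{1/\alpha}$.*

*Proof.* We use induction on $i$. Each estimator is constructed at time zero, and is defined at other times by shifting the data.

For $i=1$, let $f\in\mathcal E$ interpolate $Y(jh)$, $0\le j<M$. Since $Ce^{As}B=O(s^{k_1})$, Lemma 2.1, (3.2) and (5.1) give
$$\|f-Ce^{A\,\cdot}X(0)-\beta\|_{Mh}=O_\alpha(h^{k_1+1/\alpha})$$
for a deterministic $\beta\in\mathcal E$. Thus $(f^{(l)}(0))_{0\le l\le k_1}$ estimates $\mathcal O_{k_1}X(0)$ with accuracy $h^{1/\alpha}$. It is local because interpolation is linear and exact on $\mathcal E$.

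For the induction step, write $k=k_{i-1}$, $g=g_i$, $\delta=\delta_{i-1}$ and $\rho=\delta_i=N\delta$. Let $\widehat Z$ be the estimator of $Z=\mathcal O_kX$ given by the induction hypothesis. By Lemma 5.2, the last block $\widehat Z^+$ of $\nabla\widehat Z$ is a $\delta$-local estimator of $Z^+=CA^{k+1}X$ with accuracy $\delta^{1/\alpha-1}$.

**Step 1: removing the noise that has already been resolved.** The rows of $CA^jB$, $j\le k+g-1$, all lie in the row space of $\mathcal O_kB$. We can therefore choose matrices $\Lambda_0,\dots,\Lambda_{g-2}$ successively so that
$$CA^{k+1+l}B=\sum_{j=0}^l\Lambda_j\mathcal O_kA^{l-j}B,\qquad 0\le l\le g-2.$$
If $g=1$, all sums involving the $\Lambda_j$ are empty. Define
$$\varphi(s)=CA^{k+1}e^{As}-\sum_{j=0}^{g-2}\Lambda_j\mathcal O_k(\mathcal I^je^{A\,\cdot})(s).$$
The entries of $\varphi$ and $\mathcal I\varphi$ belong to $\mathcal E$, and
$$\varphi^{(l)}(0)=CA^{k+1+l}-\sum_{j=0}^{\min(l,\,g-2)}\Lambda_j\mathcal O_kA^{l-j}. \tag{5.4}$$
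In particular, $\varphi(s)B=O(s^{g-1})$. By (3.2),
$$Z^+(s)-\sum_{j=0}^{g-2}\Lambda_j(\mathcal I^jZ)(s)=\varphi(s)X(0)+\int_0^s\varphi(s-u)B\,\mathrm dL(u). \tag{5.5}$$

**Step 2: smoothing.** The observable counterpart of the left side of (5.5) is
$$w_j=\widehat Z^+(j\delta)-\sum_{l=0}^{g-2}\Lambda_l(\mathcal I^l\widetilde Z)(j\delta),\qquad 0\le j\le N.$$
Put
$$\xi_j=(\widehat Z^+-Z^+)(j\delta)-\Lambda_0(\widehat Z-Z)(j\delta),$$
omitting the last term if $g=1$. This sequence satisfies the hypothesis of Lemma 5.3. Apply Lemma 2.1 to the integral in (5.5), and Lemma 5.2 to the terms with $l\ge1$. We obtain
$$w_j=\varphi(j\delta)X(0)+\beta(j\delta)+\xi_j+\zeta_j,$$
where
$$\beta(s)=(\mathcal I\varphi)(s)Ba_\rho-\sum_{l=1}^{g-2}\Lambda_lb'\frac{s^l}{l!}$$
is a deterministic element of $\mathcal E$, and
$$\max_j|\zeta_j|=O_\alpha\big(\rho^{g-1+1/\alpha}+1_{\{g\ge3\}}\,\delta\rho^{1/\alpha}\big).$$
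By (5.3) and (3.4), $\delta\asymp\rho^{1+g/\gamma}\le\rho^{g-1}$. Also $\delta^\gamma\rho^{-1/2}\asymp\rho^{g-1+1/\alpha}$. Lemma 5.3 therefore gives
$$\|\mathcal Sw-\varphi X(0)-\beta-b''\|_\rho=O_\alpha(\rho^{g-1+1/\alpha}).$$

**Step 3: reading off the new coordinates.** By the last display, for $l\le g-1$ the derivative $(\mathcal Sw)^{(l)}(0)$ estimates $\varphi^{(l)}(0)X(0)$ with accuracy $\rho^{1/\alpha}$. It is $\rho$-local, because $\mathcal Sw-\varphi X(0)=\mathcal S(w-\varphi X(0))$ depends only on the increments of $L$ on $[0,\rho+J\delta]$. The estimator $\widehat Z$ is also $\rho$-local with accuracy $\rho^{1/\alpha}$.

By (5.4), the rows of $CA^{k+1+l}-\varphi^{(l)}(0)$ lie in the row space of $\mathcal O_{k+l}$. Hence $\mathcal O_{k+g}X(0)$ is a fixed linear function of $Z(0)$ and the vectors $\varphi^{(l)}(0)X(0)$, $l\le g-1$. Applying this function to the estimators completes the induction. ∎

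### 5.4. Approximation of the increments

**Theorem 5.5.** *Let Assumptions 1 and 2 and condition (3.4) hold, and put $\delta=h^\kappa$. Let $h$ be sufficiently small, $t\in h\mathbb N_0$ and $\delta\le\tau\le1$.*

1. *There is an estimator, computed from the observations in $[t,t+J\tau]$, such that*
$$\widehat{\Delta L}(t,\tau)-\Delta L(t,\tau)=b+O_\alpha\Big(\tau^{1/\alpha}\big[(\delta/\tau)^\gamma+\delta\big]\Big).$$
2. *If $\operatorname{rank}\mathcal O_{k_r}=n$, there are estimators such that*
$$\widehat X(t)-X(t)=b_X+O_\alpha(\delta^{1/\alpha}),$$
$$\widehat{\Delta L}(t,\tau)-\Delta L(t,\tau)=b+O_\alpha(\delta^{1/\alpha}+\delta\tau^{1/\alpha}).$$

*The estimators do not depend on the law of $L$, except through $\alpha$. The vectors $b$ and $b_X$ are deterministic. They may depend on $h$, $\tau$ and the law of $L$, but not on $t$, and they can be taken to be zero if $L$ is symmetric.*

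*Without (3.4), all these statements hold with $\kappa$ replaced by $\theta^{k_r-k_1}$.*

*Proof.* By (5.3) we may replace $\delta$ by $\delta_r$ in the bounds. We construct the estimators for $t=0$. Their errors will be functions of the increments of $L$ alone, so shifting the data gives errors with the same law for all $t$.

The bound in part 1 equals $\delta^\gamma\tau^{1/2}+\delta\tau^{1/\alpha}$, which is $\gtrsim\delta^{1/\alpha}$. Split $[0,\tau]$ into a bounded number of intervals with endpoints in $\delta\mathbb N_0$ and lengths between $4M\delta$ and $\rho_0$, and a remainder of length $\lesssim\delta$. By Lemma 2.1, the increment over the remainder is a constant plus $O_\alpha(\delta^{1/\alpha})$, and we estimate it by zero. It thus suffices to consider $\tau=N\delta\le\rho_0$ with $N\ge4M$.

Proposition 5.4 provides a $\delta$-local estimator $\widehat Z$ of $Z=FX$ with accuracy $\delta^{1/\alpha}$. Since $FB=\mathbf 1$,
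$$L(\tau)=Z(\tau)-Z(0)-\int_0^\tau FAX(s)\,\mathrm ds. \tag{5.6}$$
By (4.1), $FAX=f+\mathcal KZ$, where $f(s)=FAe^{\bar As}\bar X(0)$ belongs to $\mathcal E$ and
$$(\mathcal KZ)(s)=FABZ(s)+\int_0^sFAe^{\bar A(s-u)}\bar ABZ(u)\,\mathrm du .$$
Put $w_j=\nabla\widehat Z(j\delta)-(\mathcal K\widetilde Z)(j\delta)$ for $0\le j\le N$, and define
$$\widehat{\Delta L}(0,\tau)=\widehat Z(\tau)-\widehat Z(0)-\int_0^\tau\big(\mathcal Sw+\mathcal K\widetilde Z\big)(s)\,\mathrm ds .$$

By Lemma 5.2, $w_j=f(j\delta)+\beta(j\delta)+\xi_j+\zeta_j$. Here $\beta=-FA(\mathcal Ie^{\bar A\,\cdot})\bar ABb'\in\mathcal E$ is deterministic, $\max_j|\zeta_j|=O_\alpha(\delta\tau^{1/\alpha})$, and
$$\xi_j=(\nabla\widehat Z-FAX)(j\delta)-FAB(\widehat Z-Z)(j\delta)$$
satisfies the hypothesis of Lemma 5.3. Up to deterministic constants, the error therefore consists of three terms:

- the endpoint errors, which are $O_\alpha(\delta^{1/\alpha})$;
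- $\int_0^\tau(\mathcal Sw-f)$, which is $O_\alpha(\delta^\gamma\tau^{1/2}+\delta\tau^{1+1/\alpha})$ by Lemma 5.3;
- $\int_0^\tau\mathcal K(\widetilde Z-Z)$, which is a convolution of $\widetilde Z-Z$ with a fixed smooth kernel, and hence $O_\alpha(\delta\tau^{1/\alpha})$ by Lemma 5.2.

Each term is a function of the increments of $L$. This proves part 1.

If $\mathcal O_{k_r}$ has rank $n$, Proposition 5.4 gives the estimator $\widehat X$ directly. Insert $F\widehat X$ and $\widetilde X$ into (5.6) and apply Lemma 5.2. This proves part 2.

All our estimators are odd functions of the data. If $L$ is symmetric, each error $e$ is therefore symmetric. Then $e-b=O_\alpha(\varepsilon)$ implies $e+b=O_\alpha(\varepsilon)$, and hence $e=O_\alpha(\varepsilon)$.

Finally, the induction step of Proposition 5.4 used only that the rank of $\mathcal O_jB$ is constant for $k\le j<k+g$. This is trivially true for $g=1$. We may therefore always pass from $k_1$ to $k_r$ in steps of length one, which gives the exponent $\theta^{k_r-k_1}$. ∎

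**Remark 5.6.** If the law of $L$ is known, the constants can be subtracted. If it is unknown, they cannot in general be removed. Indeed, suppose that $A$ is stable and $m>d$. Then $H(0)v=0$ for some $v\ne0$, and $L(t)$ and $L(t)+vt$ generate the same stationary process $Y$.

## 6. Optimality of the resolution exponent

The lower bound requires the small jumps to be active and of full dimension.

**Assumption 3.** There are a non-empty open cone $\Gamma\subset\mathbb R^m$ and constants $c_0,r_0>0$ such that $\nu(\mathrm dx)\ge c_0|x|^{-m-\alpha}\,\mathrm dx$ on $\Gamma\cap\{0<|x|<r_0\}$.

The cone may lie in the positive orthant, so multivariate subordinators are allowed.

**Theorem 6.1.** *Let Assumptions 2 and 3 hold. Suppose that the model is regular and $r\ge2$, and put $\delta=h^\kappa$. Let $h$ be sufficiently small, $t\ge0$ and $\tau,\varepsilon>0$. Then every measurable function $\widehat\Delta$ of $X(0)$ and $(Y(jh))_{j\ge0}$ satisfies*
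$$\mathbb P\Big(|\widehat\Delta-\Delta L(t,\tau)|\le\varepsilon\min(\tau,\delta)^{1/\alpha}\Big)\lesssim\sqrt\varepsilon .$$
*Likewise, for $t\ge\delta$, every measurable function $\widehat X$ of the same data satisfies*
$$\mathbb P\big(|\widehat X-X(t)|\le\varepsilon\delta^{1/\alpha}\big)\lesssim\sqrt\varepsilon .$$
*The functions may depend on the law of $L$.*

Varying the sizes of jumps is a standard device in the stochastic calculus of variations [7]. We alter one jump in a direction belonging to $U_r$. We hide the effect by altering many smaller jumps in directions belonging to $U_{r-1}$, and continue until every observation is exactly restored.

*Proof.* Put $t_*=t+\tau$ and $\ell=\min(\tau,\delta)$. We use the scales $\delta_i$ of (5.3), so that $\ell\le\delta_r$.

**Step 1: selecting jumps.** Choose a probability density $\omega$ whose square root is smooth and has compact support in $\Gamma\cap\{r_0/2<|x|<r_0\}$. The densities $2^{lm}\omega(2^lx)$, $l\in\mathbb N_0$, have disjoint supports. By Assumption 3, for some $c_1>0$,
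$$\nu(\mathrm dx)\ge r\,c_1\sum_{l\ge0}2^{l\alpha}\,2^{lm}\omega(2^lx)\,\mathrm dx .$$
We may therefore construct $L$ from independent Poisson processes $\Pi_1,\dots,\Pi_r$ on $(0,\infty)\times\mathbb N_0$ and an independent remainder. Each $\Pi_i$ has intensity $c_12^{l\alpha}\,\mathrm ds$ at label $l$. A point $(s,l)$ carries an independent mark $\xi$ with density $\omega$, and produces the jump $2^{-l}\xi$ at time $s$.

To *select a point of $\Pi_i$ in an interval $I$* means to take the earliest of the points with the smallest label in $I$. Its label satisfies $\mathbb P(l(I)>l)\le\exp(-c_12^{l\alpha}|I|)$. Hence
$$\mathbb E\,4^{l(I)}\lesssim|I|^{-2/\alpha},\qquad |I|\le1. \tag{6.1}$$

Let $\mathsf H(s)=Ce^{As}B$, and let $\mathsf G_i$ be the inverse Laplace transform of $G_i$. Convolutions with these kernels are causal. Regularity means that
$$\mathsf G_i(s)=O(s^{g_i-1}),\qquad (\mathsf H*\mathsf G_i)v=\mathsf Hv\quad(v\in U_i). \tag{6.2}$$
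Let $\chi_1$ be a common denominator of $H,G_2,\dots,G_r$, of degree $M_1$. Let $\mathcal E_1$ be the solution space of $\chi_1(-\mathrm D)f=0$. For each $s$, the entries of $u\mapsto\mathsf H(s-u)$ and $u\mapsto\mathsf G_i(s-u)$, $u\le s$, are restrictions of elements of $\mathcal E_1$.

Call a vector measure on a bounded interval *balanced* if it annihilates $\mathcal E_1$. If $\mu$ is balanced on $(a,b]$, then $\mathsf H*\mu$ vanishes outside $(a,b)$. So does $\mathsf G_i*\mu$, provided that $\mu$ is $U_i$-valued.

Given a short interval $I$, divide it into $2M_1$ equal parts and select a point of $\Pi_i$ in every second part. Let $s_1,\dots,s_{M_1}$ be the times of these points, and let $\lambda_j\in\mathcal E_1$ be the corresponding Lagrange basis. By Lemma A.1, $|\lambda_j|\lesssim1$ on $I$ and on the interval of the same length immediately to its left. For a vector measure $\mu$ on the union of these intervals, define
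$$\mathcal D_{i,I}\mu=\sum_j\Big(\int\lambda_j\,\mathrm d\mu\Big)\,[s_j],$$
where $[s]$ is the unit mass at $s$. Then $\mu-\mathcal D_{i,I}\mu$ is balanced, and $\|\mathcal D_{i,I}\mu\|\lesssim\|\mu\|$ in total variation. If $\mu$ takes values in a subspace, so does $\mathcal D_{i,I}\mu$.

**Step 2: a perturbation that leaves the observations unchanged.** Fix a unit vector $v\in U_r$. Select a point of $\Pi_r$ in $(t_*-\ell,t_*)$, at time $s_0$, and set
$$\eta_r=\mu_r=\ell^{1/\alpha}\big(v[s_0]-\mathcal D_{r,(t_*,t_*+\ell]}(v[s_0])\big).$$
For $i=r-1,\dots,1$, let $\mathscr P_i$ be the partition of $(0,\infty)$ into the cells $((j-1)\delta_i,j\delta_i]$, and define
$$\phi_i=-\mathsf G_{i+1}*\mu_{i+1},\qquad \eta_i=\sum_{I\in\mathscr P_i}\mathcal D_{i,I}(1_I\phi_i\,\mathrm du),\qquad \mu_i=\eta_i-\phi_i\,\mathrm du .$$
Then $\mu_i$ is $U_i$-valued and is balanced on every cell of $\mathscr P_i$. All these measures are supported within distance $r\delta_r$ of $t_*$. Hence points need to be selected in only finitely many deterministic intervals. The function $\phi_i$ depends only on the unmarked processes $\Pi_{i+1},\dots,\Pi_r$.

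By (6.2), $\mathsf H*\mu_i=\mathsf H*\eta_i+\mathsf H*\mu_{i+1}$ for $i<r$. Thus $\eta=\eta_1+\dots+\eta_r$ satisfies $\mathsf H*\eta=\mathsf H*\mu_1$. Since $\mu_1$ is balanced on every sampling interval,
$$(\mathsf H*\eta)(jh)=0,\qquad j\in\mathbb N_0. \tag{6.3}$$

**Step 3: the size of the perturbation.** We claim that
$$\int|\phi_i|^2\lesssim\delta_i^{2\gamma},\qquad \int|\phi_i|\lesssim\ell^{1+1/\alpha},\qquad 1\le i<r. \tag{6.4}$$
The function $\phi_{r-1}$ is supported in an interval of length $2\ell$, and $|\phi_{r-1}|\lesssim\ell^{g_r-1+1/\alpha}$. This gives the second bound for $i=r-1$. It also gives the first, since $\int|\phi_{r-1}|^2\lesssim\ell^{2(g_r+\gamma)}\lesssim\delta_{r-1}^{2\gamma}$ by (5.3).

Now let $2\le i<r$. On a cell $I\in\mathscr P_i$, only the restriction of $\mu_i$ to $I$ contributes to $\phi_{i-1}$. Therefore
$$\sup_I|\phi_{i-1}|\lesssim\delta_i^{g_i-1}\int_I|\phi_i| .$$
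Summing over the cells gives $\int|\phi_{i-1}|\lesssim\int|\phi_i|$. By the Cauchy–Schwarz inequality and (5.3), it also gives
$$\int|\phi_{i-1}|^2\lesssim\delta_i^{2g_i}\int|\phi_i|^2\lesssim\delta_i^{2(g_i+\gamma)}\lesssim\delta_{i-1}^{2\gamma}.$$
This proves (6.4) by downward induction.

Write $\eta=\sum_jy_j[s_j]$, where the sum runs over all selected points $(s_j,l_j)$. For $i<r$, the atoms of $\eta_i$ in a cell $I$ have norm $\lesssim\int_I|\phi_i|$, and this bound is independent of $\Pi_i$. By (6.1) and (6.4),
$$\begin{aligned}\mathbb E\sum_j4^{l_j}|y_j|^2&\lesssim\ell^{-2/\alpha}\ell^{2/\alpha}+\sum_{i<r}\delta_i^{-2/\alpha}\,\mathbb E\sum_{I\in\mathscr P_i}\Big(\int_I|\phi_i|\Big)^2\\&\lesssim1+\sum_{i<r}\delta_i^{1-2/\alpha+2\gamma}\lesssim1.\end{aligned}\tag{6.5}$$

The only atom of $\eta_r$ up to time $t_*$ is $\ell^{1/\alpha}v[s_0]$. By the second bound in (6.4),
$$\begin{aligned}\eta((t,t_*])&=\ell^{1/\alpha}\big(v+O(\ell)\big),\\ \int_{(0,t_*]}e^{A(t_*-u)}B\,\eta(\mathrm du)&=\ell^{1/\alpha}\big(Bv+O(\ell)\big),\end{aligned}\tag{6.6}$$
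with deterministic constants in the error terms.

**Step 4: comparison of laws.** Let $\mathscr H$ be generated by $X(0)$ and by all ingredients of $L$ except the marks of the selected points. The measure $\eta$ is $\mathscr H$-measurable. Given $\mathscr H$, the selected marks are independent with density $\omega$.

For $u>0$, the process $L^u(s)=L(s)+u\,\eta((0,s])$ is obtained by shifting the $j$th selected mark by $u2^{l_j}y_j$. We have
$$\int\big(\sqrt{\omega(x-y)}-\sqrt{\omega(x)}\big)^2\mathrm dx\lesssim|y|^2 .$$
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Applying this conditionally on $\mathscr H$ and using (6.5), we see that the shift changes the joint law of all the ingredients by $\lesssim u$ in total variation. By (6.3), it does not change the observations.

Put $D=\eta((t,t_*])$. For small $h$, (6.6) gives $|D|\ge\ell^{1/\alpha}/2$. The events
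$$E_j=\big\{|\widehat\Delta-\Delta L(t,\tau)-5j\varepsilon D|\le\varepsilon\ell^{1/\alpha}\big\},\qquad 0\le j<N,$$
are therefore pairwise disjoint. The event $E_j$ is the event $E_0$ with $L$ replaced by $L^{5j\varepsilon}$, so $\mathbb P(E_0)-\mathbb P(E_j)\lesssim N\varepsilon$. Summing over $j$ gives
$$\mathbb P(E_0)\lesssim N^{-1}+N\varepsilon .$$
We may assume $\varepsilon\le1$, and the choice $N=\lceil\varepsilon^{-1/2}\rceil$ proves the first assertion.

For the state at a time $t_*\ge\delta$, take $\tau=\delta$ and use the second line of (6.6). Since $Bv\ne0$, the same argument applies with $5$ replaced by $5/|Bv|$. ∎

**Corollary 6.2.** *Let Assumptions 1, 2 and 3 and condition (3.4) hold. Suppose that the model is regular with $r\ge2$, and that the law of $L$ is known. Let $t\in h\mathbb N_0$ and $\tau_h\in(0,1]$. Estimators satisfying*
$$\tau_h^{-1/\alpha}\big(\widehat{\Delta L}(t,\tau_h)-\Delta L(t,\tau_h)\big)\to0\quad\text{in probability as }h\to0$$
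*exist if and only if $\tau_h/h^\kappa\to\infty$.*

*If, in addition, $\operatorname{rank}\mathcal O_{k_r}=n$, then the optimal rate in probability for estimating $X(t)$, $t\ge h^\kappa$, is $h^{\kappa/\alpha}$. For $\alpha\ge1$ this is also the optimal rate for unit increments of $L$.*

*Proof.* Subtract the deterministic constants in Theorem 5.5, and compare with Theorem 6.1. For the necessity of $\tau_h/h^\kappa\to\infty$, note that $\min(\tau_h,h^\kappa)$ is of order $\tau_h$ along any subsequence on which the ratio stays bounded. ∎

By Lemma 3.2, the conditions on the model hold in the following cases, given Assumption 2.

| Model | Range of $\alpha$ | Exponent $\kappa$ |
|---|---|---|
| Generic MCARMA$(p,q)$ with $d<m\le d(q+1)$ | $(0,2)$ | $\theta^{\lceil m/d\rceil-1}$ |
| $B$ invertible, observability index $r\ge2$ | $(0,2)$ | $\theta^{r-1}$ |
| $d=1<m$, with $q_1>\dots>q_m$ the degrees of the polynomials $Q(z)v$ | $[2/3,2)$ | $\prod_{i=2}^m\frac{\gamma}{\gamma+q_{i-1}-q_i}$ |

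The superposition (1.2) belongs to the second row with $r=m$, by the Vandermonde determinant. For example, three factors driven by an isotropic Cauchy process can be separated from their sum with error of order $h^{1/9}$, and no smaller order is possible.

## 7. Generalized method of moments estimation

We finally show that a parametric model for the Lévy measure can be fitted as if the increments had been observed. Let $h^{-1}\in\mathbb N$ and $\Delta_j=\Delta L(j-1,1)$. To remove the constant $b$, we use the i.i.d. contrasts
$$\Xi_j=(\Delta_{3j-1}-\Delta_{3j-2},\ \Delta_{3j}-\Delta_{3j-2}).$$
Let $\widehat\Xi_j$ be the same contrasts of the estimates in part 1 of Theorem 5.5.

The law of $\Xi_1$ determines $\nu$, by the argument of Kotlarski [14]. Indeed, if $\psi$ is the characteristic exponent of $L$, then $\Xi_1$ has exponent $\psi(u)+\psi(v)+\psi(-u-v)$. If two exponents give the same expression, their difference is continuous and additive. They therefore differ only in the drift.

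Let $\mathsf g(x,\vartheta)$ be a moment function, and let $\widehat\vartheta_N$ minimize the weighted norm
$$\Big\|\frac1N\sum_{j=1}^N\mathsf g(\widehat\Xi_j,\vartheta)\Big\|_{W_N}.$$

**Corollary 7.1.** *Let Assumptions 1 and 2 and condition (3.4) hold. Suppose that the standard GMM conditions i)–vi) of [9, Theorem 6.1] hold for the sample $(\Xi_j)$, the function $\mathsf g$ and the weights $W_N$. Suppose also that $\mathsf g$ and $\nabla_\vartheta\mathsf g$ are bounded and Lipschitz in $x$, uniformly in $\vartheta$. Let $0<\beta\le1$ with $\beta<\alpha$, and choose $h=h_N$ so that*
$$N^{1/2}h_N^{\beta\kappa\min(\gamma,1)}\to0 .$$
*Then $\widehat\vartheta_N$ is consistent. Moreover, $N^{1/2}(\widehat\vartheta_N-\vartheta_0)$ has the same normal limit as it does for the estimator based on $\Xi_1,\dots,\Xi_N$.*

*Proof.* Theorem 6.2 of [9] gives this conclusion for any perturbed sample that satisfies three conditions, uniformly in $j$:

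- the resulting perturbation of $\mathsf g(\Xi_j,\vartheta_0)$ has $L^1$ norm $O(e(h))$, where $e(h)\to0$ and $N^{1/2}e(h_N)\to0$;
- for each $\vartheta$, the perturbation of $\mathsf g(\Xi_j,\vartheta)$ tends to zero in $L^2$;
- for each $\vartheta$, the perturbation of $\nabla_\vartheta\mathsf g(\Xi_j,\vartheta)$ tends to zero in $L^1$.

By Theorem 5.5, $\widehat\Xi_j-\Xi_j=O_\alpha(h^{\kappa\min(\gamma,1)})$. Hence
$$\mathbb E\min(1,|\widehat\Xi_j-\Xi_j|)\le\mathbb E|\widehat\Xi_j-\Xi_j|^\beta=O\big(h^{\beta\kappa\min(\gamma,1)}\big).$$
Since $\mathsf g$ and $\nabla_\vartheta\mathsf g$ are bounded and Lipschitz, all three conditions follow. ∎

## Appendix A. Auxiliary results

**Lemma A.1.** *Let $\chi$ be a real polynomial of degree $M\geq1$, and let $\mathcal E$ be the solution space of $\chi(\mathrm D)f=0$. Then (5.1) holds, with $\rho_0$ and the implied constant depending only on $\chi$.*

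*Proof.* We may take $\chi$ to be monic. The function $s\mapsto f(\rho s)$ is annihilated by $\rho^M\chi(\mathrm D/\rho)$, and the coefficients of this operator converge to those of $\mathrm D^M$ as $\rho\to0$. Its canonical fundamental solutions therefore converge to $s^l/l!$, $0\le l<M$. The convergence is uniform on $[-1,1]$, together with derivatives of order less than $M$.

The Vandermonde matrices of $M$ points in $[0,1]$ with mutual distances at least $1/(2M)$ have uniformly bounded inverses. For small $\rho$, the same is true of the evaluation matrices of the fundamental solutions. The coefficients of $f(\rho\,\cdot)$ in this basis are thus $\lesssim\max_j|f(s_j)|$, which proves (5.1). ∎

**Lemma A.2.** *Let $(\xi_j)$ be a real, stationary, $J$-dependent sequence with $\xi_0=O_\alpha(1)$. Let $\mathsf T$ solve $\sum_{j=1}^N\arctan(\xi_j-\mathsf T)=0$. Then $\mathsf T=b+O_\alpha(N^{-1/2})$, where $b$ depends only on the law of $\xi_0$.*

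*Proof.* The function $\Psi(x)=\mathbb E\arctan(\xi_0-x)$ is strictly decreasing. The tail bound implies that its zero $b$ satisfies $|b|\lesssim1$. Choose $u_0\lesssim1$ such that $u_0\ge2(|b|+1)$ and $\mathbb P(|\xi_0|>u_0/2)\le1/6$. Then $-\Psi'\gtrsim1$ on $[b-u_0,b+u_0]$.

First let $0<u\le u_0$. If $\mathsf T>b+u$, the average of $\arctan(\xi_j-b-u)$ is positive. This average has mean $\Psi(b+u)$, where $-\Psi(b+u)\gtrsim u$, and it has variance $\lesssim1/N$. Chebyshev's inequality gives
$$\mathbb P(\mathsf T>b+u)\lesssim\min\big(1,(Nu^2)^{-1}\big)\le(N^{1/2}u)^{-\alpha}.$$

Now let $u>u_0$. If $\mathsf T>b+u$, every $\xi_j\le u/2$ contributes less than $-\pi/4$ to the defining sum. At least one third of the $\xi_j$ must therefore exceed $u/2$. The proportion that do so has mean at most $1/6$ and variance $\lesssim u^{-\alpha}/N$. Hence
$$\mathbb P(\mathsf T>b+u)\lesssim u^{-\alpha}/N\le(N^{1/2}u)^{-\alpha}.$$
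The lower tail is treated in the same way. ∎

## References

1. Y. Aït-Sahalia and J. Jacod. Fisher's information for discretely sampled Lévy processes. *Econometrica* 76 (2008), 727–761.
2. D. Applebaum and S. Blackwood. The Kalman–Bucy filter for integrable Lévy processes with infinite second moment. arXiv:1306.5103.
3. O. E. Barndorff-Nielsen and N. Shephard. Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. *J. R. Stat. Soc. Ser. B* 63 (2001), 167–241.
4. G. Basile and G. Marro. Controlled and conditioned invariant subspaces in linear system theory. *J. Optim. Theory Appl.* 3 (1969), 306–315.
5. D. Belomestny, V. Panov and J. H. C. Woerner. Low-frequency estimation of continuous-time moving average Lévy processes. arXiv:1607.00896.
6. F. E. Benth, J. Kallsen and T. Meyer-Brandis. A non-Gaussian Ornstein–Uhlenbeck process for electricity spot price modeling and derivatives pricing. *Appl. Math. Finance* 14 (2007), 153–169.
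7. J.-M. Bismut. Calcul des variations stochastique et processus de sauts. *Z. Wahrsch. Verw. Gebiete* 63 (1983), 147–235.
8. P. J. Brockwell, R. A. Davis and Y. Yang. Estimation for nonnegative Lévy-driven CARMA processes. *J. Bus. Econ. Stat.* 29 (2011), 250–259.
9. P. J. Brockwell and E. Schlemm. Parametric estimation of the driving Lévy process of multivariate CARMA processes from discrete observations. *J. Multivariate Anal.* 115 (2013), 217–251. Numbering follows arXiv:1209.0952.
10. G. W. Brown and A. M. Mood. On median tests for linear hypotheses. *Proc. Second Berkeley Symp. Math. Statist. Probab.* (1951), 159–166.
11. V. Ferrazzano and F. Fuchs. Noise recovery for Lévy-driven CARMA processes and high-frequency behaviour of approximating Riemann sums. arXiv:1210.1389.
12. J. González Cázares and J. Ivanovs. Recovering Brownian and jump parts from high-frequency observations of a Lévy process. arXiv:2003.05363.
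13. P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35 (1964), 73–101.
14. I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20 (1967), 69–76.
15. O. M. Kulyk and H. Masuda. LAD estimation of locally stable SDE. arXiv:2603.28564.
16. T. Marquardt and R. Stelzer. Multivariate CARMA processes. *Stoch. Process. Appl.* 117 (2007), 96–120.
17. H. Masuda. Approximate self-weighted LAD estimation of discretely observed ergodic Ornstein–Uhlenbeck processes. *Electron. J. Stat.* 4 (2010), 525–565.
18. K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.
19. L. M. Silverman. Inversion of multivariable linear systems. *IEEE Trans. Automat. Control* 14 (1969), 270–276.
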